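# A Law of Succession for Every Monotone Notion of Novelty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations arrive independently from an unknown source, and a fixed test declares each one novel or familiar in the light of its predecessors. What probability should be given to the next one being novel? We assume only that the test ignores the order of the past, and that more evidence never makes a familiar observation novel. We present one parameter-free law whose expected log loss over $n$ trials exceeds that of an observer who knows the source by at most $\frac32\ln n+2\ln(1+\ln n)+8$, for every such test and every source. Neither alphabet size nor dimension enters the bound. The constant $\frac32$ is optimal for this class of tests: when novelty means linear independence over GF(2), no law does better in the worst case.

# 1 Introduction

Any law of succession must decide how much probability to reserve for something new. Ristad [1] compares laws chiefly by this escape probability, and he disputes the view that no choice of it can be justified as optimal. In a footnote he also raises the case where what is possible is not a mere subset of the alphabet. We take up both matters, and look for an optimal escape probability under a general notion of novelty.

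Let $A$ be a measurable space. A *test* is a measurable function $\nu(x,S)\in\{0,1\}$ of a point $x\in A$ and a finite multiset $S$ of points. The value 1 means that $x$ is novel after $S$. The test is *monotone* if
$$\nu(x,S+y)\le \nu(x,S)\qquad\text{for all }x,y,S .$$

Such tests are common. In text compression, a symbol is novel if it has not yet occurred. In parsing, a sentence is novel if the rules in the earlier parse trees do not generate it. In classification, an object is novel if two hypotheses consistent with the earlier examples disagree about it. In geometry, a point is novel if it lies outside the convex hull, or the span, of the earlier points. A test that ignores $S$ gives Laplace's problem of forecasting a fixed event.

Let $X_1,X_2,\dots$ be independent with common distribution $\theta$, and let $S_t$ be the multiset of the first $t$ of them. Put
$$Z_t=\nu(X_t,S_{t-1}),\qquad M_t=\theta\{x:\nu(x,S_t)=1\}.$$
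An observer who knows $\theta$ gives the event $Z_{t+1}=1$ probability $M_t$. A *law* knows $\nu$ but not $\theta$, and gives it a probability $p_t$ computed from $X_1,\dots,X_t$. The *regret* of the law is its expected excess log loss,
$$R_n=\sum_{t=0}^{n-1}E\,d(M_t\|p_t),\qquad d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.\tag{1}$$
The target $M_t$ is random, it changes with every observation, and it may depend on infinitely many parameters.

Section 2 reviews earlier estimates. Section 3 states our law and shows that the minimax regret for the hardest monotone test is $\frac32\ln n+O(\ln\ln n)$, with proofs in section 4. Section 5 draws consequences. Appendix A shows that the stability used in earlier analyses can guarantee only regret of order $\sqrt n$. Appendix B gives a logarithmic bound for any finite string presented in random order.

# 2 Earlier Estimates

## 2.1 Counting Symbols

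For a fixed event, the Jeffreys–Perks law has regret at most $\frac12\ln n+O(1)$, and that coefficient is optimal [2].

For unseen symbols, the usual escape rules [3] are functions of the number $t$ of trials and the number $q$ of distinct symbols. So is the escape probability $q(q+1)/(t^2+t+2q)$ of the natural law [1]. It is well suited to sources that soon run out of symbols, but not to all sources. If half the mass lies on one symbol and the rest is diffuse, it tends to $1/4$ while $M_t$ tends to $1/2$, and the regret is linear.

## 2.2 Leaving One Out

Say that $X_i$ is *isolated* at time $t\ge i$ if it is novel after the other $t-1$ observations. Let
$$V_t=\sum_{i=1}^t\nu(X_i,S_t-X_i),\qquad v_t=V_t/t,\qquad V_0=0 .$$
For unseen symbols, $v_t$ is the Good–Turing estimate [4]. For convex hulls it is the fraction of extreme points, which Efron [5] related to the uncovered mass.

The squared error of the Good–Turing estimate is well understood [6, 7]. Smoothed versions have log loss guarantees for predicting symbols [8, 9]. No estimate of the unseen mass has vanishing relative error for all sources [10].

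For general tests, the known bounds rest on stability, an idea that goes back to Rogers and Wagner [11]. The closest work is that of Chatterjee, Diaconis and Holmes [12]; see also [13, 14]. Let $\phi_t$ be the probability that $\nu(X,S_t)\ne\nu(X,S_{t-1})$ for a fresh observation $X$. Theorem 1.1 of [12] implies, for any test and $t\ge3$,
$$E(M_t-v_t)^2\le 2\phi_t+4\phi_{t-1}+\frac1{2t}.\tag{2}$$
A monotone test has $\sum_t\phi_t\le1$, so its total squared error is $O(\ln n)$. But errors of that size cannot separate an escape probability of $1/t$ from one of $1/\sqrt t$, and log loss must separate them.

Campi and Garatti [15] give finer confidence intervals for tests that arise from certain sample compression schemes. We know of no published logarithmic bound on (1) for general monotone tests.

# 3 Isolated Observations

Let $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$. Our law is
$$p_t=\begin{cases}\dfrac{V_t+1}{t+1}&\text{if }V_t<t,\\[2ex] 1-\delta_t&\text{if }V_t=t,\end{cases}\qquad\text{where }\ \delta_t=\frac1{2(t+1)H_{t+1}^2}.\tag{3}$$
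It does not use the horizon $n$.

The first line has the familiar form of an add-one Good–Turing estimate, or of a conformal $p$-value [16]. The second line applies when every observation is isolated, as with the random number generator of [1] that never repeats itself. Section 5 shows that the treatment of this case affects the leading constant.

**Theorem 1.** *For every monotone test, every source $\theta$ and every $n\ge1$, the law (3) has*
$$R_n\le\tfrac32\ln n+2\ln H_n+8 .$$

**Theorem 2.** *Let $A$ be a vector space of countably infinite dimension over* GF(2)*, and call $x$ novel after $S$ if it lies outside the span of $S$. There is an absolute constant $C$ with the following property. For all large $n$ and every law, even one that knows $n$, some source has*
$$R_n\ge\tfrac32\ln n-\tfrac32\ln\ln n-C .$$

To first order, then, the hardest monotone notion of novelty costs exactly three times as much to learn as a fixed event.

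# 4 Analysis

A bar denotes the complement, so $\bar x=1-x$. Let $\ell(x,y)=x\ln(x/y)-x+y$, which is nonnegative. Then
$$d(M\|p)=\ell(\bar M,\bar p)+\ell(M,p).$$
We bound the two halves separately, and then prove Theorem 2.

Put $a_t=(V_t+1)/(t+1)$ and $\mu_t=EM_t$. We use two classical identities, one looking forward and one backward:
$$E[Z_tY]=E[M_{t-1}Y]\quad\text{if $Y$ is a function of }X_1,\dots,X_{t-1},\tag{4}$$
$$E[Z_tY]=E[v_tY]\quad\text{if $Y$ is a symmetric function of }X_1,\dots,X_t.\tag{5}$$
The first is the definition of $M_{t-1}$. The second holds because each of the first $t$ observations is equally likely to have come last. It is the argument of [5], and it underlies leave-one-out analyses of log loss such as [17]. Both identities also hold with bars on $Z$, $M$ and $v$. In particular $Ev_t=\mu_{t-1}$. Note that $M_t$ and $V_t$ are symmetric functions of $X_1,\dots,X_t$.

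Monotonicity gives
$$M_t\le M_{t-1},\qquad V_t=V_{t-1}-D_t+Z_t,\tag{6}$$
where $D_t\ge0$ counts the observations that are isolated at time $t-1$ but not at time $t$. Hence $v_t\le a_{t-1}$. Also $v_t\le a_t$.

Finally, $1/(sH_s^2)\le1/H_{s-1}-1/H_s$ for $s\ge2$, and so
$$\delta_t\le\tfrac12,\qquad\sum_{t\ge0}\delta_t\le1.\tag{7}$$

A term with a vanishing indicator or count as a factor is read as zero, even if its denominator vanishes. The quantity
$$\Sigma=\sum_{t=1}^n\bar\mu_{t-1}/t$$
will occur in the two halves with opposite signs.

## 4.1 Familiar Outcomes

**Lemma 1.** $\displaystyle\sum_{t=0}^{n-1}E\,\ell(\bar M_t,\bar p_t)\le\ln n+2\ln H_n+\ln 2+2-\Sigma .$

*Proof.* By (4), the sum equals
$$\sum_{t=1}^nE\Big[\bar Z_t\ln\frac{\bar M_{t-1}}{\bar p_{t-1}}\Big]+\sum_{t=1}^nE[\bar p_{t-1}-\bar M_{t-1}].\tag{8}$$
Let $W_t=t-V_t$, which is nondecreasing by (6). Let $W_t^*=\max(W_t,\epsilon)$, where $\epsilon=1/(2H_n^2)$. For $t\le n$, definition (3) gives
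$$W^*_{t-1}/t\le\bar p_{t-1}\le W_{t-1}/t+\delta_{t-1}.$$

Since $\bar\mu_t$ is nondecreasing, $EW_{t-1}\le(t-1)\bar\mu_{t-1}$. With (7), this shows that the second sum in (8) is at most $1-\Sigma$.

If $\bar Z_t=1$, then $W_t\ge1$. Using $\bar M_{t-1}\le\bar M_t$ and $\ln x\le x-1$, we get
$$\ln\frac{\bar M_{t-1}}{\bar p_{t-1}}\le\Big(\frac{\bar M_t}{\bar v_t}-1\Big)+\ln\frac{W^*_t}{W^*_{t-1}}.\tag{9}$$
Multiply by $\bar Z_t$ and take expectations. By (5), the first term contributes at most $E\bar M_t-E\bar v_t=\mu_{t-1}-\mu_t$, and these contributions total at most 1. The second term is nonnegative for every $t$, so we may drop the factor $\bar Z_t$. It then telescopes to at most $\ln(n/\epsilon)$. ∎

## 4.2 Novel Outcomes

The two identities alone do not give the sharp constant. We need a third, which exchanges two observations. It says that $M_t$ seldom falls by much at a time when the forecast is small.

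**Lemma 2.** $\displaystyle\sum_{t=1}^nE\,\frac{M_{t-1}-M_t}{a_{t-1}}\le H_n .$

*Proof.* The term of index $t$ is
$$E\,\frac{\nu(X_{t+1},S_{t-1})-\nu(X_{t+1},S_{t-1}+X_t)}{a_{t-1}}.\tag{10}$$
For $i\le t$, let $\Delta_i$ indicate that $X_i$ is isolated at time $t$ but not at time $t+1$. Exchanging $X_t$ with $X_{t+1}$ leaves $a_{t-1}$ unchanged and turns the numerator into $\Delta_t$.

When $\Delta_t=1$ we have $0<v_t\le a_{t-1}$. By symmetry among the first $t$ observations, (10) is therefore at most
$$E\,\frac{\Delta_t}{v_t}=E\,\frac{\Delta_1+\dots+\Delta_t}{V_t}=E\,\frac{D_{t+1}}{V_t}\le E\big[H_{V_t}-H_{V_t-D_{t+1}}\big].$$
By (6), $H_{V_t}=H_{V_{t-1}-D_t}+Z_t/V_t$. Since $V_0=D_1=0$, the sum over $t$ telescopes to at most $\sum_{t\le n}E[Z_t/V_t]$. By (5), $E[Z_t/V_t]\le1/t$. ∎

To use Lemma 2 we introduce the function
$$g(r)=\frac{r\ln r}{r-1}=\int_0^1\frac{r\,ds}{sr+1-s},\qquad g(0)=0,\quad g(1)=1 .$$
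It is increasing and concave. Hence $rg'(r)\le g(r)$, and $a\,g(M/a)$ is nondecreasing in both $a$ and $M$. The logarithmic mean is at least the geometric mean, so $g(r)\le\sqrt r$. Moreover,
$$g'(r)=\frac{r-1-\ln r}{(r-1)^2}\le\frac1{3r}+\frac16 .$$
Indeed, the function $(r-1)^2(r+2)/(6r)-(r-1-\ln r)$ vanishes at 1 and has derivative $(r-1)^3/(3r^2)$.

Define $\omega(x)=\sqrt{n/x}$ for $0<x\le1/n$, and $\omega(x)=1/(3x)$ for $x>1/n$. For $0<c\le n$, the bounds above give $c\,g'(cx)\le\omega(x)+c/6$. Thus
$$g(cy)-g(cx)\le\int_x^y\omega+\frac{c\,(y-x)}6\qquad(0\le x\le y).\tag{11}$$

**Lemma 3.** $\displaystyle\sum_{t=0}^{n-1}E\,\ell(M_t,p_t)\le\tfrac13\ln n+\tfrac16H_n+\tfrac92+\Sigma .$

*Proof.* The forecast $p_t$ differs from $a_t$ only when $a_t=1$. In that case
$$\ell(M_t,p_t)-\ell(M_t,a_t)\le-\ln(1-\delta_t)-\delta_t\le\delta_t^2 .$$
By (7), replacing $p_t$ with $a_t$ costs at most $\frac12$ in all.

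Next, $a_0=1$ and $Ea_t=\mu_{t-1}+\bar\mu_{t-1}/(t+1)$ for $t\ge1$. Therefore
$$\sum_{t=0}^{n-1}E[a_t-M_t]\le1+\Sigma .\tag{12}$$

It remains to sum the expectations of
$$M_t\ln(M_t/a_t)=M_t\,g(M_t/a_t)-a_t\,g(M_t/a_t).$$
By (4), the first term on the right has expectation $E[Z_{t+1}\,g(M_t/a_t)]$. For the second, let $t\ge1$ and use in turn $a_t\ge v_t$, identity (5), and $v_t\le a_{t-1}$:
$$1\ge E[a_t\,g(M_t/a_t)]\ge E[v_t\,g(M_t/v_t)]=E[Z_t\,g(M_t/v_t)]\ge E[Z_t\,g(M_t/a_{t-1})].$$
Discard the second term at $t=0$. Add and subtract $E[Z_n\,g(M_n/a_{n-1})]$, which is at most 1. This gives
$$\sum_{t=0}^{n-1}E\Big[M_t\ln\frac{M_t}{a_t}\Big]\le1+\sum_{t=1}^nE\Big[Z_t\Big(g\Big(\frac{M_{t-1}}{a_{t-1}}\Big)-g\Big(\frac{M_t}{a_{t-1}}\Big)\Big)\Big].\tag{13}$$

The differences are nonnegative, so we may drop $Z_t$. Apply (11) with $c=1/a_{t-1}\le n$. The intervals $[M_t,M_{t-1}]$ do not overlap, so the integrals total at most $\int_0^1\omega=2+\frac13\ln n$. By Lemma 2, the remaining terms total at most $H_n/6$ in expectation. Adding these bounds proves the lemma. ∎

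*Proof of Theorem 1.* Add Lemmas 1 and 3. The terms $\Sigma$ cancel. Now use $H_n\le1+\ln n$ and $\ln2+2+\frac92+\frac16<8$. ∎

## 4.3 No Law Does Better

We prove Theorem 2 by choosing the source at random and bounding the average regret. A law will pay about $\ln n$ for not knowing when the first dependence arrives. It will pay about $\frac12\ln n$ more for not knowing when novelty ends. Below, $\mathsf H$ is entropy and $\mathsf I$ is mutual information.

**The source.** Let $K=2\lfloor n/(8\ln n)\rfloor$. Choose independently and uniformly

- an integer $k$ in $(K,2K]$,
- an integer $r$ in $(K/2,K]$, and
- an ordered basis $e_1,\dots,e_{2K},f_1,\dots,f_K$ of a fixed subspace of dimension $3K$.

Let $F$ be the span of $f_1,\dots,f_r$. The source $\theta$ is uniform on the union of the cosets $e_1+F,\dots,e_k+F$.

Permuting $e_1,\dots,e_k$ changes neither $\theta$ nor the distribution of the basis. We may therefore number the cosets in order of appearance and generate the observations as follows.

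Suppose $q_t$ distinct labels have occurred by time $t$. The next label $L_{t+1}$ is $q_t+1$ with probability $1-q_t/k$. Otherwise it is a *repeat*, uniform among the old labels. Let $u_1,u_2,\dots$ and $w_1,w_2,\dots$ be elements of $F$ whose $r$ coordinates are fresh fair bits. The first occurrence of label $i$ emits $e_i+u_i$. The $j$th repeat, if its label is $i$, emits $e_i+u_i+w_j$.

The span of $S_t$ is generated by the vectors $e_i+u_i$ with $i\le q_t$, together with $w_1,\dots,w_{t-q_t}$. If the latter have rank $\rho_t$, then
$$\bar M_t=(q_t/k)\,2^{\rho_t-r}.\tag{14}$$

**The first stage.** Let $T$ be the first time with $Z_T=0$, so that $T\le3K+1$. It is the time of the $J$th repeat, where $w_J$ is the first $w_j$ in the span of its predecessors. We have $J\le r+1$ and
$$P(J=j\mid r)\le2^{j-1-r}.\tag{15}$$
Averaging over $r\ge j-1$ gives $P(J=j)\le4/K$. Since $J$ is independent of the labels, $P(T=t)\le4/K$ for all $t$. Hence $\mathsf H(T)\ge\ln(K/4)$.

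Condition on $k$, $r$, the labels, and the coordinates of the $u_i$ and $w_j$. This fixes $T$ and leaves the basis uniform. If $T>t$, the vectors $X_1,\dots,X_t$ are then uniform among linearly independent $t$-tuples. So they reveal nothing about $T$ except that $T>t$. Every law therefore has expected loss at least $\mathsf H(T)$ on $Z_1,\dots,Z_T$.

The informed observer has expected loss $O(1)$ on the same outcomes. The novel ones cost
$$\sum_tE\big[1_{\{T>t\}}M_t\ln(1/M_t)\big]\le\sum_tE\big[1_{\{T>t\}}\bar M_t\big]=1 .$$
By (14), the familiar one costs $\ln(k/q_{T-1})+(r-J+1)\ln2$. By (15), $E(r-J+1)\le2$, and $T-1\ge J>K/4$ except with probability at most $2^{-K/4}$.

Each of the first $\lceil K/4\rceil$ labels is new with conditional probability at least $3/4$. So $q_{T-1}\ge K/8$ except with exponentially small probability. Since $q_{T-1}\ge1$ always, $E\ln(k/q_{T-1})=O(1)$.

The terms of (1) with $t<T$ thus contribute at least $\ln K-O(1)$.

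**The second stage.** Consider the times $4K\le t<n$, all of which follow the first stage. At least $2K$ repeats have occurred by then. With probability at least $1-2^{-K}$ the vectors $w_1,\dots,w_{2K}$ span $F$, and in that case $M_t=1-q_t/k$.

Fix the basis, $r$, and all the $u_i$ and $w_j$, so that this event holds. These variables are independent of $k$ and the labels. The forecast $p_t$ is now a function of $L^t=(L_1,\dots,L_t)$. The choice among old labels carries no information about $k$, so
$$E\,d(M_t\|p_t)\ge\mathsf I(k;L_{t+1}\mid L^t).$$
By the chain rule, the conditional contribution of this stage is at least
$$\ln K-\mathsf I(k;L^{4K})-\mathsf H(k\mid L^n).\tag{16}$$
We have $P(q_n\ne k)\le2Ke^{-n/(2K)}\le2/K$. By Fano's inequality, $\mathsf H(k\mid L^n)=O(1)$.

Let $k'$ be the least multiple of $\lceil\sqrt K\rceil$ that exceeds $k$, and let $P_k$ be the distribution of $L^{4K}$ given $k$. Then
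$$\mathsf I(k;L^{4K})\le\mathsf H(k')+E\,\mathrm{KL}(P_k\|P_{k'}),\qquad \mathsf H(k')\le\tfrac12\ln K+O(1).$$
Fix $k$, and let $U=k-q_{4K}$ be the number of unseen labels at time $4K$. The chain rule and the inequality $d(x\|y)\le(x-y)^2/(y\bar y)$ give
$$\mathrm{KL}(P_k\|P_{k'})\le\sum_{t<4K}E\,\frac{q_t(k'-k)^2}{k^2(k'-q_t)}\le16K\,E\,\frac1{1+U}.$$

Now $EU=k(1-1/k)^{4K}$ is at least a constant times $K$. Also $\operatorname{Var}U\le EU$, since $U$ counts empty cells and these are negatively correlated. Chebyshev's inequality gives $E[1/(1+U)]\le6/EU$. The divergence is therefore $O(1)$, and (16) is at least $\frac12\ln K-O(1)$.

All terms of (1) are nonnegative, so the average regret is at least $\frac32\ln K-O(1)$. Some source attains the average, and Theorem 2 follows. ∎

# 5 Application

**The random number generator.** Suppose a law gives probability $\gamma_t$ to a familiar outcome after any $t$ independent vectors. Its loss in the first stage above is
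$$\sum_{t<T-1}\ln\frac1{1-\gamma_t}+\ln\frac1{\gamma_{T-1}}.$$
Lidstone's law applied to the isolated observations is $(V_t+\lambda)/(t+2\lambda)$. It has $\gamma_t=\lambda/(t+2\lambda)$, and loses at least $(1+\lambda)\ln T-O_\lambda(1)$.

Since $E\ln T\ge\ln K-O(1)$, its worst regret on the span test is at least $(\frac32+\lambda-o(1))\ln n$. Thus no fixed $\lambda>0$ is optimal. Laplace's law has coefficient at least $\frac52$, and the Jeffreys–Perks law at least 2.

Too much confidence is also costly. If $\gamma_t=O(t^{-2})$, the coefficient is again at least $\frac52$. The sequence $\delta_t$ in (3) lies between these failures, being summable but only barely.

**Relative error.** Fix $0<\eta\le1$. If $|p/M-1|\ge\eta$, then
$$d(M\|p)\ge\ell(M,p)\ge M\big(\eta-\ln(1+\eta)\big)\ge M\eta^2/4 .$$
By (4), the expected number of novel outcomes among the first $n$ that were forecast with relative error at least $\eta$ is at most $4R_n/\eta^2$. Relative accuracy at all times is impossible [10]. Yet for any monotone test, the law (3) achieves it on all but $O(\eta^{-2}\ln n)$ of the novel outcomes, in expectation.

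**Finite memory.** Take a Markov model with $s$ observable states, and run (3) separately in each state with any monotone test. The successive emissions of a state form an initial segment of an independent, identically distributed sequence. The terms of (1) are nonnegative, so stopping early cannot increase the regret. Over $n$ symbols, the escape decisions therefore cost at most $s(\frac32\ln n+2\ln H_n+8)$ more, in expectation, than they would with the source known. No mixing condition is needed, and the alphabet may be infinite.

**The sunrise.** A virtue of the natural law is that it wastes only a finite total probability once novelty has ceased. This can be added to (3) by the usual mixture argument. Give weight $\frac12$ to (3). For each $j\ge0$, give weight $1/(2(j+1)(j+2))$ to the law that follows (3) for $j$ trials and forecasts zero afterwards.

On any string, the Bayes mixture loses at most $\ln2$ more than (3). If the last novel outcome occurs at time $j$, the entire later loss of the mixture is at most $\ln(2(j+1)(j+2))$.

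# 6 Conclusion

For independent observations, the probability of novelty can be learned with logarithmic regret whenever the test of novelty is monotone. Counting isolated observations suffices. The resulting law is minimax to first order over all monotone tests, with regret $\frac32\ln n+O(\ln\ln n)$.

Particular tests may be easier, as a fixed event is. We have not determined the constant of each test, nor the term of order $\ln\ln n$. Our law also leaves open how to divide probability among the novel outcomes, or among the familiar ones.

# A Tests That Change Their Minds

For a test that need not be monotone, let $\Phi=\phi_1+\dots+\phi_n$ be the expected number of times that the verdict on a fresh point changes. A monotone test has $\Phi\le1$. The case $m=1$ below shows that Theorem 1 cannot be derived from this fact alone.

**Theorem 3.** *Let $1\le m\le n$. Some law, depending on $m$ and $n$, has $R_n=O(\sqrt{mn})$ for every test and source with $\Phi\le m$. Conversely, there is a test for which every law has $R_n\ge\sqrt{mn}/440$ on some source with $\Phi\le m$.*

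*Proof.* For the upper bound, forecast $\frac12$ when $t<3$. Afterwards forecast $(v_t+\eta_t)/(1+2\eta_t)$, where $\eta_t=\max(t^{-1/2},\sqrt{m/n})$. Then $|p_t-v_t|\le\eta_t$ and $p_t\bar p_t\ge\eta_t/9$, so
$$d(M_t\|p_t)\le18\big((M_t-v_t)^2/\eta_t+\eta_t\big).$$
Summing and applying (2) gives $O(\sqrt{mn})$.

The lower bound uses Shamir's secret sharing [18]. Let $B=\lceil4\sqrt{n/m}\rceil$, and take a finite field with $Q>2n+1$ elements. A point is a tuple $(j,a,y_0,\dots,y_n)$. Here $j\in\{1,\dots,B\}$ is its class, $a$ is a nonzero field element, and the $y_c$ are field elements.

Suppose $S$ contains $c\le n$ distinct points in the class of $x$. Declare $x$ novel if these points and $x$ have $c+1$ distinct values of $a$, and the polynomial of degree at most $c$ through their pairs $(a,y_c)$ has constant term 1. In all other cases, declare $x$ familiar.

Draw independent bits $b_{jc}$ with mean $1/B$. Draw independent uniform polynomials $P_{jc}$ of degree at most $c$ with constant terms $b_{jc}$. The source chooses $(j,a)$ uniformly and sets $y_c=P_{jc}(a)$. If class $j$ has shown $c_j$ distinct points by time $t$, then
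$$M_t=\frac1B\sum_j b_{jc_j}\Big(1-\frac{c_j}{Q-1}\Big).$$

The values of $P_{jc}$ at $c$ nonzero points are independent of its constant term. Given the past, the bits in this sum are therefore still independent with mean $1/B$. Each of the events $M_t=0$ and $M_t\ge1/(2B)$ has conditional probability at least $\frac14$.

If $p_t\ge1/(4B)$, the first event makes $d(M_t\|p_t)$ at least $1/(4B)$. Otherwise the second makes it at least $(2\ln2-1)/(4B)$. Both values exceed $1/(11B)$. So the expected fraction of trials with divergence above $1/(11B)$ is at least $\frac14$.

The verdict on a fresh point can change at time $t$ only if $X_t$ falls in its class and one of two specified bits is 1. Hence $\Phi$ has mean at most $2n/B^2\le m/8$, and exceeds $m$ with probability at most $\frac18$. Some source with $\Phi\le m$ therefore has expected fraction at least $\frac18$. Its regret is at least $n/(88B)\ge\sqrt{mn}/440$. ∎

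# B Finite Strings

Ristad prefers guarantees that mention no hidden source. Let $X_1,\dots,X_n$ be a uniformly random ordering of a fixed string. Let $U_t$ count the positions $j>t$ with $\nu(X_j,S_t)=1$. An observer who knows the contents of the string forecasts $M_t=U_t/(n-t)$ for $t<n$. Set $M_n=0$, and define $R_n$ by (1).

**Theorem 4.** *For every monotone test and every string of length $n$ in uniformly random order, the law (3) has $R_n\le3\ln n+2\ln H_n+9$.*

We do not claim that the constant 3 is optimal.

*Proof.* Identities (4) and (5) and the recursion for $V_t$ still hold. The means $\mu_t$ are still nonincreasing, since $\mu_t=E\,\nu(X_n,S_t)$ for $t<n$. Only the inequality $M_t\le M_{t-1}$ is lost, and it was used in two further places.

The first is (9). We now have $\bar M_{t-1}\le\bar M_t+1/(n-t+1)$, and the right side is a symmetric function of $X_1,\dots,X_t$. Using it in place of $\bar M_t$ adds at most $H_n$ to Lemma 1.

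The second is the bound on the right side of (13). Put $c_t=1/((n-t+1)a_{t-1})$, which is at most $n$. Then $M_{t-1}/a_{t-1}=c_tU_{t-1}$ and $M_t/a_{t-1}\ge c_tU_t$. Since $U_t$ is nonincreasing, (11) bounds the sum in (13) by
$$\int_0^n\omega+\frac16\sum_{t=1}^nE[c_t(U_{t-1}-U_t)].$$
The integral equals $2+\frac23\ln n$.

Write $U_{t-1}-U_t=Z_t+G_t$, where $G_t$ counts the later positions that become familiar at time $t$. By $v_t\le a_{t-1}$ and (5), $E[c_tZ_t]\le1/(n-t+1)$. For $t<n$, exchangeability shows that $E[c_tG_t]$ is at most the expectation (10), and $G_n=0$. From (10) onward, the proof of Lemma 2 uses only exchangeability and the recursion for $V_t$. So the last sum above is at most $2H_n$.

Lemma 3 thus increases by at most $\frac13\ln n+\frac16H_n$. The total is at most
$$\tfrac53\ln n+\tfrac43H_n+2\ln H_n+\ln 2+\tfrac{13}2,$$
and $H_n\le1+\ln n$ gives the claim. ∎

# References

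[1] E. S. Ristad. A natural law of succession. arXiv preprint, August 1995.

[2] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory* 27, 1981.

[3] I. H. Witten and T. C. Bell. The zero-frequency problem. *IEEE Trans. Inform. Theory* 37, 1991.

[4] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 1953.

[5] B. Efron. The convex hull of a random set of points. *Biometrika* 52, 1965.

[6] N. Rajaraman, A. Thangaraj and A. T. Suresh. Minimax risk for missing mass estimation. arXiv:1705.05006, 2017.

[7] Minimax missing-mass estimation beyond uniformity. arXiv:2612.09184, 2026.

[8] A. Orlitsky, N. P. Santhanam and J. Zhang. Always Good Turing. *Science* 302, 2003.

[9] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good-Turing good. *NIPS*, 2015.

[10] E. Mossel and M. I. Ohannessian. On the impossibility of learning the missing mass. arXiv:1503.03613, 2015.

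[11] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.

[12] S. Chatterjee, P. Diaconis and S. Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, version of April 2026.

[13] V. Feldman, S. Kale, V. Raman, K. Talwar and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

[14] A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

[15] M. C. Campi and S. Garatti. Compression, generalization and learning. *J. Mach. Learn. Res.* 24, 2023.

[16] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[17] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.* 23, 2022.

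[18] A. Shamir. How to share a secret. *Comm. ACM* 22, 1979.
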